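# Sharp Recency Laws for State Space Models without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) proved that, in one diagonal State Space Model (SSM) layer, the influence of a token at distance $k$ is $O(\rho^k)$, where $\rho<1$ is the largest gate. This gives no decay for polarized SSMs or for the delta rule, where $\rho=1$. We determine the recency law for all $\rho\le1$. When tokens come from a hidden Markov source with mixing time $\tau$, the largest share of mean-square influence that a layer of any size can place at distance $k$ has order
$$\rho^{2k}\Big(1-\rho+\min\{1,\sigma/k\}+e^{-\Theta(k/(\sigma\tau))}\Big).$$
Here $\sigma=1$ for nonnegative diagonal transitions and $\sigma=\tau$ for non-commuting positive semidefinite ones. Thus a diagonal layer can single out a distance up to order $\tau$, and a non-commuting layer up to order $\tau^2$. For diagonal models of depth $L$ on arbitrary inputs, we find the exact worst-case influence tail, which contains the earlier theorem as the case $L=1$. We also prove a sharp gap-free bound of $L/(k+L)$ on their average influence.

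## 1 Introduction

SSMs such as Mamba (Gu & Dao, 2023) and linear attention models such as GLA and DeltaNet (Yang et al., 2023; 2024) compress a sequence into a recurrent state. The transitions depend on the input, so the model can choose what to retain. A basic question is how far back such a model can look.

Wang et al. (2025, Theorem 3.1) studied this question through the derivative of an output with respect to an earlier token. For one layer with diagonal transitions bounded by $\rho=A_{max}<1$, they showed that $|\partial y_t/\partial x_s|=O(\rho^{t-s})$. Horbatko (2026) obtains exponential decay under an averaged version of this gap.

Many models have no useful gap. Polarization, the remedy proposed by Wang et al., fixes one gate at one. Delta-rule transitions have norm one and do not commute. For a trained Mamba, Humphries & Midgley (2026) could certify a lower bound of only about $10^{-21}$ on the step size. It is therefore unclear whether recency is a property of these architectures or a consequence of the gap assumption.

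In this paper, we show that recency survives without the gap, and we find its rate. Our main theorem bounds the share of influence at distance $k$, with constants independent of the weights and the state size. It allows non-commuting transitions and dependent tokens, and we match it with a lower bound for every $\rho$, $\tau$ and $k$. The proof shortens the token sequence at many places by a coupling, and controls the sum of the resulting perturbations by an energy estimate.

We then turn to deep diagonal models and drop all assumptions on the data. Representing the Jacobian by coalescing random walks gives two bounds with optimal constants. The first extends the theorem of Wang et al. to every depth. The second still decays at $\rho=1$.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. An SSM layer maps tokens $x_t\in\mathbb R^D$ to outputs through a state $h_t\in\mathbb R^N$:
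$$h_t=A_th_{t-1}+\Delta_tb_t(x_t),\qquad y_t=c_t(h_t),\qquad h_0=0.\tag{1}$$
The quantities $(A_t,b_t,c_t,\Delta_t)$ are differentiable and depend on the input only through $x_t$. Put $g_s=\partial h_s/\partial x_s$, which includes the derivative through $A_s$. Then
$$\partial h_t/\partial x_s=A_t\cdots A_{s+1}\,g_s.\tag{2}$$

**Diagonal models.** In Mamba, $A_t$ is diagonal with entries $a_{t,n}=e^{-\lambda_n\Delta_t}$, where $\lambda_n>0$ and $\Delta_t=\mathrm{softplus}(W^\top x_t+w_0)$. GLA and polarized Mamba also have diagonal transitions with entries in $[0,1]$.

**Delta rule.** Here $A_t=I-\beta_t\kappa_t\kappa_t^\top$, with a unit key $\kappa_t$ and $\beta_t\in[0,1]$. The layer writes $\beta_t\kappa_tv_t$ for a value $v_t$. These transitions are symmetric with eigenvalues in $[0,1]$.

**Token source.** In Sec. 3, $x_t$ is a function of $Z_t$, where $(Z_t)$ is a stationary Markov chain on a finite set of any size, with transition matrix $P$ and stationary law $\pi>0$. The source *mixes in $\tau$ steps* if
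$$P^\tau(z,z')\ge\pi(z')/2\quad\text{for all }z,z'.\tag{3}$$
Every irreducible aperiodic chain satisfies Eq. 3 for some $\tau$, and then for all larger $\tau$. Independent tokens have $\tau=1$. Applying a convolution of width $w$ to the source increases $\tau$ by at most $w-1$.

## 3 Are SSMs Still Local When the Gates Reach One?

### 3.1 A Dimension-Free Recency Law

In this section $A_t=A(x_t)$ and $c_t(h)=q(x_t)^\top h$, as in all the models above. Rescaling the weights rescales every derivative, so we compare the influence at distance $k$ with the total sensitivity of the state up to that distance:
$$\Lambda_{s,k}=\max_{z,\ \|u\|=1}\ \sum_{j=0}^k\mathbb E\Big[\big\|u^\top\partial h_{s+j}/\partial x_s\big\|^2\ \Big|\ Z_{s+j}=z\Big].$$
The *influence share* at distance $k$ is
$$R_{s,k}=\frac{\mathbb E\|\partial y_{s+k}/\partial x_s\|^2}{\Lambda_{s,k}\ \mathbb E\|q(x_1)\|^2},$$
with $0/0=0$. An exact delay line of length $k$ has share one. Bounding each transition by its norm $\rho$, as Wang et al. do, gives $R_{s,k}\le\rho^{2k}$. Our main result identifies the missing factor.

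**Theorem 3.1 (Gap-free recency of SSMs).** *Let the source mix in $\tau$ steps, and let $0<\rho\le1$. Assume one of the following:*

*(i) every $A_t$ is diagonal with entries in $[0,\rho]$, in which case set $\sigma=1$;*

*(ii) every $A_t$ is symmetric with eigenvalues in $[0,\rho]$, in which case set $\sigma=\tau$.*

*Then, for an absolute constant $C$ and all $s,k\ge1$,*
$$R_{s,k}\le C\rho^{2k}\Big(1-\rho+\min\Big\{1,\frac\sigma k\Big\}+e^{-k/(C\sigma\tau)}\Big).\tag{4}$$

Appendices B.1–B.3 contain the proof. The theorem requires no bound on $N$ and none on the derivatives of the gates. At $\rho=1$ the share still tends to zero, at a rate set only by the data and the class of transitions.

### 3.2 Every Term Is Attained

**Theorem 3.2 (Optimality).** *There is an absolute constant $C$ with the following property. For every $\rho\in(0,1]$, all integers $\tau,k\ge1$, and each of the cases (i) and (ii), there are a source and an SSM satisfying the assumptions of Theorem 3.1 such that, for all $s$,*
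$$R_{s,k}\ge C^{-1}\rho^{2k}\Big(1-\rho+\min\Big\{1,\frac\sigma k\Big\}+e^{-Ck/(\sigma\tau)}\Big).$$

The constructions are in Appendix B.4. They show in particular that some assumption on the source is necessary: at $\rho=1$, no decay holds uniformly in $\tau$.

**What does non-commutativity buy?** At $\rho=1$, a constant share is possible up to distance $\Theta(\tau)$ in case (i) and $\Theta(\tau^2)$ in case (ii). A diagonal layer can use the source as a clock until the source loses its phase. A non-commuting layer can also store the phase in its own state. A sequence of $\tau$ slowly turning projections rotates the state while losing only an $O(1/\tau)$ fraction of its energy, and this can be repeated about $\tau$ times.

### 3.3 From Shares to Absolute Influence

The normalizer $\Lambda_{s,k}$ can be bounded without a gap.

**Proposition 3.3 (Bounded total sensitivity).**

*(a) If $g_sg_s^\top\preceq\Gamma^2(I-A_sA_s^\top)$ almost surely, then $\Lambda_{s,k}\le\Gamma^2$ for all $k$.*

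*(b) In Mamba, suppose that $\Delta_t\le\bar\Delta$, and that the $n$-th entry of $b_t$ and its gradient are bounded by $\bar b_n$. Then*
$$\|\partial h_{s,n}/\partial x_s\|\le\Gamma_n(1-a_{s,n}),\qquad \Gamma_n=\bar b_n(1+2\|W\|)(\lambda_n^{-1}+\bar\Delta),$$
*and (a) applies with $\Gamma^2=\sum_n\Gamma_n^2$.*

The proof is in Appendix B.3. Part (b) needs no lower bound on $\Delta_t$. It is a differential form of an observation of Humphries & Midgley (2026).

Theorem 3.1 and part (a) hold, with the same proofs, for the derivative with respect to a value $v_s$ alone. For the delta rule this gives $g_s=\beta_s\kappa_s$ and $\Gamma=1$. Hence every delta-rule layer with unit queries satisfies
$$\mathbb E|\partial y_{s+k}/\partial v_s|^2\le C\big(\tau/k+e^{-k/(C\tau^2)}\big).$$

## 4 Understanding the Reach of Deep SSMs

Now fix an arbitrary input $x^0=x$ of length $T$. Layer $\ell\in[L]$ runs the recurrence in Eq. 1 on $x^{\ell-1}$ and outputs $x^\ell_t=c^\ell_t(h^\ell_t,x^{\ell-1}_t)$. The decoder may contain a residual connection, gating, normalization and an MLP. The transitions are diagonal, with real or complex entries $a^\ell_{t,n}$.

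Suppose that numbers $\eta_{\ell,n}\ge0$ satisfy, at this input and for all $s\le t$ and $n\ge1$,
$$\Big\|\frac{\partial c_t^\ell}{\partial x_t^{\ell-1}}\Big\|\le\eta_{\ell,0},\qquad \Big\|\frac{\partial c_t^\ell}{\partial h^\ell_{t,n}}\Big\|\,\Big\|\frac{\partial h^\ell_{s,n}}{\partial x_s^{\ell-1}}\Big\|\le\eta_{\ell,n}\big(1-|a^\ell_{s,n}|\big).\tag{5}$$
The first derivative is taken with $h^\ell_t$ fixed. We call $G=\prod_{\ell}\sum_{n\ge0}\eta_{\ell,n}$ the *gain* of the model.

**Theorem 4.1 (Recency of deep SSMs).** *Assume Eq. 5, and that $|a^\ell_{t,n}|\le\rho\le1$ throughout. Then, for $1\le k<t\le T$,*
$$\sum_{s\le t-k}\Big\|\frac{\partial x_t^L}{\partial x_s}\Big\|\le G\rho^k\sum_{j=0}^{L-1}\binom{k+j-1}{j}(1-\rho)^j,\tag{6}$$
$$\frac1T\sum_{s=1}^{T-k}\Big\|\frac{\partial x_{s+k}^L}{\partial x_s}\Big\|\le G\,\frac{L}{k+L}.\tag{7}$$
*For every $(\rho,L,k,t)$, some model attains equality in Eq. 6. When $\rho=1$ and $L$ divides $k$, some model attains Eq. 7 in the limit $T\to\infty$.*

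See Appendix B.5 for the proof. Under the hypotheses of Wang et al. (compact inputs, continuous derivatives and $\rho<1$), Eq. 5 holds uniformly over the inputs, because $1-|a^\ell_{s,n}|\ge1-\rho$. The case $L=1$ of Eq. 6 then gives their theorem and its complex version. For Mamba layers, Proposition 3.3(b) shows that small step sizes do not inflate $G$.

The factor multiplying $G$ in Eq. 6 is the tail of a negative binomial law with mean $L\rho/(1-\rho)$. Relative to the gain, depth therefore extends the receptive field linearly. Eq. 7 gives a linear limit even with no gap: an average influence of $\epsilon G$ at distance $k$ requires $L\ge\epsilon k$, at any width.

## 5 Discussions

Further related work is collected in Appendix A.

**Revisiting polarization.** A single channel with gate one and constant write and read weights has share $1/(k+1)$. By Theorem 3.1, no layer of type (i) improves on this by more than a constant factor once $k$ exceeds a constant multiple of $\tau\log(2\tau)$. Polarization thus attains the best long-range order available to such layers, but cannot single out one distant position.

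**Beyond symmetric transitions.** Our proof gives Eq. 4 with $\sigma=p\tau$ whenever each $A_t^\top/\rho$ is $p$-sectorial in the sense of Appendix B.1. This includes symmetric transitions with eigenvalues in $[-(1-1/p)\rho,\rho]$. It also includes products of $j$ positive semidefinite contractions, with $\rho=1$ and $p=2j$, such as a delta step combined with a diagonal gate. Some restriction is needed, since a cyclic shift matrix implements a delay line.

**Limitations.** Theorem 3.1 is a mean-square statement about one layer, and its constants are not optimized. The lower bound in case (ii) uses general symmetric matrices, so rank-one delta steps may obey a stronger bound. Theorem 4.1 does not cover convolutions between layers, and $G$ may grow exponentially with $L$.

## 6 Conclusion

Recency in SSMs does not require a spectral gap or diagonal transitions. For one layer, we determined the largest influence share at each distance in terms of the largest gate and the mixing time of the data. For deep diagonal models, we obtained the exact worst-case tail and a sharp gap-free bound on arbitrary inputs.

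## A Other Related Work

Wang & Xue (2023) proved exponential memory decay for SSMs with input-independent transitions. Horbatko (2026) treats Mamba, including at fixed depth, when the step size is bounded below on average. Humphries & Midgley (2026) remove the lower bound on the step size, but bound the total perturbation of a cell rather than its distribution over distances. Capacity bounds (Jaeger, 2002; François et al., 2025) and the delta-rule half-life bounds of arXiv:2612.43991 grow with the state dimension, whereas Eq. 4 does not.

The closest technical work concerns products of projections. For independent factors, Dereziński & Dong (2026a) proved a dimension-free last-iterate rate of about $k^{-3/4}$ for randomized Kaczmarz, and Dereziński & Dong (2026b) report the optimal rate $1/k$. We claim no novelty for that rate at $\tau=1$. Our contribution here is the treatment of dependent factors, with the sharp two-term dependence on $\tau$. For a fixed cycle of projections, estimates of the form $\|\mathcal T^k-\mathcal T^{k+1}\|=O(1/k)$, known as the Ritt property, are classical (Delyon & Delyon, 1999; Badea & Seifert, 2016). Swartworth et al. (2023) study the dependence on the cycle length.

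Lemma B.1 adapts the inequality of Halperin (1962) and the sector estimates of this literature. Our coupling uses the splitting of Nummelin (1978), and resembles the lagged couplings of Glynn & Rhee (2014). The third lower-bound construction draws on the Zeno effect (Misra & Sudarshan, 1977), the geometric phase (Pancharatnam, 1956), and delay filters with equally spaced frequencies (François et al., 2025).

## B Proofs

### B.1 Sectorial Contractions

For a matrix $\Phi$ with $\|\Phi\|\le1$, let $\delta_\Phi(u)=\|u\|^2-\|\Phi u\|^2$. For $p\ge1$, call $\Phi$ *$p$-sectorial* if
$$|\langle w,u-\Phi u\rangle|\le p\sqrt{\delta_\Phi(w)\,\delta_\Phi(u)}\quad\text{for all }u,w.$$

**Lemma B.1 (Sector calculus).**

*(a) A symmetric matrix with eigenvalues in $[-1+1/p,1]$ is $p$-sectorial.*

*(b) If $\Phi$ is $p$-sectorial, then $\|u-\Phi u\|^2\le2p\,\delta_\Phi(u)$.*

*(c) A product of $n$ matrices that are $p$-sectorial is $2np$-sectorial.*

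*Proof.* For (a), use $0\preceq I-\Phi\preceq p(I-\Phi^2)$ and Cauchy–Schwarz. For (b), use $\|u-\Phi u\|^2=2\langle u,u-\Phi u\rangle-\delta_\Phi(u)$.

For (c), let $\Phi=B_n\cdots B_1$. Put $u_i=B_iu_{i-1}$ and $w_i=B_iw_{i-1}$, starting from $u$ and $w$. Let $\alpha_i=\delta_{B_i}(u_{i-1})^{1/2}$ and $\beta_i=\delta_{B_i}(w_{i-1})^{1/2}$. Then $\sum\alpha_i^2=\delta_\Phi(u)$ and $\sum\beta_i^2=\delta_\Phi(w)$. Writing $w=w_{i-1}+\sum_{j<i}(w_{j-1}-w_j)$ and using (b), we get
$$|\langle w,u_{i-1}-u_i\rangle|\le p\alpha_i\beta_i+2p\alpha_i\sum_{j<i}\beta_j.$$
The sum over $i$ is at most $2p(\sum\alpha_i)(\sum\beta_j)\le2np\sqrt{\delta_\Phi(u)\delta_\Phi(w)}$. ∎

### B.2 Regularity of the Second-Moment Operator

Let $\hat P(z,z')=\pi(z')P(z',z)/\pi(z)$ be the kernel of the reversed chain. It has stationary law $\pi$ and also satisfies Eq. 3. Given contractions $B(z)$, define
$$(\mathcal TX)(z)=B(z)^\top\Big(\sum_{z'}\hat P(z,z')X(z')\Big)B(z).$$
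This operator acts on functions $X$ whose values are symmetric matrices, with the norm $\|X\|=\max_z\|X(z)\|$. It preserves positive semidefiniteness, and $\|\mathcal T\|\le1$. Hence
$$d_r(k):=\|\mathcal T^k(\mathcal I-\mathcal T^r)\|$$
is at most $2$ and is nonincreasing in $k$. Here $\mathcal I$ is the identity operator.

**Proposition B.2 (Regularity under mixing).** *Suppose that Eq. 3 holds, and that every product of at most $2\tau$ of the matrices $B(z)$ is $\sigma_0$-sectorial. Let $K=1056$ and $k_0=\lceil4K\sigma_0\tau\rceil$. Then, for all $k\ge1$,*
$$d_1(k)\le3K\sigma_0/k+8\cdot2^{-k/k_0}.$$

*Proof.* For a path $\gamma=(Y_0,\dots,Y_j)$, write $\Phi_\gamma=B(Y_{j-1})\cdots B(Y_0)$. If $\gamma$ follows $\hat P$ from $z$, then
$$(\mathcal T^jX)(z)=\mathbb E[\Phi_\gamma^\top X(Y_j)\Phi_\gamma].$$
In Steps 1–4, fix $1\le r\le\tau$ and put $m=\tau+r$.

**Step 1: shortening a path while keeping its endpoints.** Draw a path $\gamma$ of $m$ steps from $z$, and let $\gamma^-$ be its first $\tau$ steps. Toss a coin $\xi\in\{0,1\}$ with
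$$\Pr(\xi=1\mid\gamma)=\frac{\pi(Y_\tau)}{2\hat P^\tau(z,Y_\tau)}\le1.$$
Then $\Pr(\xi=1,Y_\tau=z')=\pi(z')/2$. Given $(\gamma^-,\xi)$, the last $r$ steps still follow $\hat P$. Thus, given $\xi=1$, both $Y_\tau$ and $Y_m$ have law $\pi$.

Define a second path $\gamma'$ as follows. If $\xi=0$, set $\gamma'=\gamma$. If $\xi=1$ and $Y_m=z'$, draw $\gamma'$ afresh from the conditional law of $\gamma^-$ given $\{\xi=1,Y_\tau=z'\}$. The path $\gamma'$ always has the same endpoints as $\gamma$. Given $\xi=1$, it has the same law as $\gamma^-$.

Write $\Phi=\Phi_\gamma$, $\Phi'=\Phi_{\gamma'}$ and $\bar\delta(u)=\mathbb E\,\delta_\Phi(u)$. Since $\delta_{\Phi_{\gamma^-}}(u)\le\delta_\Phi(u)$, every fixed $u$ satisfies
$$\mathbb E\,\delta_{\Phi'}(u)\le\bar\delta(u).\tag{8}$$
Define
$$(\mathcal SX)(z)=\mathbb E[\Phi'^\top X(Y_m)\Phi'],\qquad(\mathcal QX)(z)=\mathbb E[(1-\xi)\Phi_{\gamma^-}^\top X(Y_\tau)\Phi_{\gamma^-}].$$
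Then $\|\mathcal Q\|\le1/2$. The event $\xi=1$ contributes $\mathcal T^\tau-\mathcal Q$ to $\mathcal S$, and the event $\xi=0$ contributes $\mathcal Q\mathcal T^r$. Therefore
$$\mathcal T^\tau-\mathcal T^m=(\mathcal S-\mathcal T^m)+\mathcal Q(\mathcal I-\mathcal T^r).\tag{9}$$

**Step 2: an energy estimate for one block.** Fix vectors $u,w$, and let
$$f=(\Phi'-\Phi)u=(u-\Phi u)-(u-\Phi'u).$$
Sectoriality, Lemma B.1(b), Eq. 8 and Cauchy–Schwarz give
$$\mathbb E\|f\|^2\le8\sigma_0\bar\delta(u),\tag{10}$$
$$\mathbb E|\langle w,f\rangle|\le2\sigma_0\sqrt{\bar\delta(w)\bar\delta(u)},\qquad\mathbb E|\langle w-\Phi w,f\rangle|\le4\sigma_0\sqrt{\bar\delta(w)\bar\delta(u)}.$$
Consequently,
$$\begin{aligned}\mathbb E\|\Phi w+f\|^2&\le\|w\|^2-\bar\delta(w)+12\sigma_0\sqrt{\bar\delta(w)\bar\delta(u)}+8\sigma_0\bar\delta(u)\\&\le\|w\|^2+44\sigma_0^2\,\bar\delta(u),\end{aligned}\tag{11}$$
where we completed the square and used $\sigma_0\ge1$.

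**Step 3: summing over blocks.** We claim that, for every $n\ge1$,
$$\Big\|\sum_{i=1}^n\mathcal T^{(i-1)m}(\mathcal S-\mathcal T^m)\mathcal T^{(n-i)m}\Big\|\le22\sigma_0.\tag{12}$$
Fix a state $z$, a unit vector $u_0$, and $X$ with $\|X\|\le1$. Perform Step 1 $n$ times with fresh randomness, starting first at $z$ and then at the previous endpoint. This gives pairs $(\Phi_i,\Phi_i')$ and a final state $Y$. Set $w_0=0$ and
$$u_i=\Phi_iu_{i-1},\qquad f_i=(\Phi_i'-\Phi_i)u_{i-1},\qquad w_i=\Phi_iw_{i-1}+f_i.$$
The losses telescope, so $\sum_i\delta_{\Phi_i}(u_{i-1})\le1$. Applying Eqs. 10 and 11 conditionally on the earlier blocks yields
$$\sum_i\mathbb E\|f_i\|^2\le8\sigma_0,\qquad\mathbb E\|w_n\|^2\le44\sigma_0^2.$$

Let $\tilde f_i=\Phi_n\cdots\Phi_{i+1}f_i$, so that $w_n=\sum_i\tilde f_i$. Replacing $\Phi_i$ by $\Phi_i'$ changes $u_n$ to $u_n+\tilde f_i$. Because the two paths in block $i$ share their endpoints,
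$$u_0^\top\big(\mathcal T^{(i-1)m}\mathcal S\mathcal T^{(n-i)m}X\big)(z)\,u_0=\mathbb E\langle u_n+\tilde f_i,X(Y)(u_n+\tilde f_i)\rangle.$$
With $\mathcal T^m$ in place of $\mathcal S$, the value is $\mathbb E\langle u_n,X(Y)u_n\rangle$. Subtracting and summing over $i$ gives
$$2\,\mathbb E\langle w_n,X(Y)u_n\rangle+\sum_i\mathbb E\langle\tilde f_i,X(Y)\tilde f_i\rangle.$$
Its absolute value is at most $(2\sqrt{44}+8)\sigma_0\le22\sigma_0$. The norm of a symmetric matrix is the largest absolute value of its quadratic form on unit vectors, so Eq. 12 follows.

**Step 4: a first bound.** Let $k\ge8\tau$ and $n=\lfloor k/(8\tau)\rfloor$. Then $n\ge k/(16\tau)$ and $nm\le k/4$. For each $i\in[n]$,
$$\mathcal T^k(\mathcal I-\mathcal T^r)=\mathcal T^{(i-1)m}(\mathcal T^\tau-\mathcal T^m)\mathcal T^{(n-i)m}\,\mathcal T^{k+r-nm}.$$
Substitute Eq. 9, average over $i$, and use Eq. 12. This gives
$$d_r(k)\le\frac{352\sigma_0\tau}{k}+\frac12\,d_r(\lceil3k/4\rceil).$$
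For $k<8\tau$ we have $d_r(k)\le2\le16\tau/k$. Since $352+2K/3=K$, strong induction on $k$ shows that
$$d_r(k)\le K\sigma_0\tau/k\qquad(1\le r\le\tau,\ k\ge1).\tag{13}$$

**Step 5: removing a factor $\tau$.** Multiply the identity
$$\tau(\mathcal I-\mathcal T)=(\mathcal I-\mathcal T^\tau)+\sum_{r=1}^{\tau-1}(\mathcal I-\mathcal T^r)(\mathcal I-\mathcal T)$$
by $\mathcal T^k$, where $k\ge k_0$. The $r$-th summand then has norm at most $d_r(k_0)\,d_1(k-k_0)$, and $d_r(k_0)\le1/4$ by Eq. 13. Applying Eq. 13 to the first term as well, we obtain
$$d_1(k)\le K\sigma_0/k+\tfrac14d_1(k-k_0).$$
For any $k\ge1$, apply this inequality $J=\lfloor k/(2k_0)\rfloor$ times. All arguments remain at least $k/2$, so
$$d_1(k)\le\tfrac83K\sigma_0/k+2\cdot4^{-J}\le3K\sigma_0/k+8\cdot2^{-k/k_0}.\qquad∎$$

### B.3 Upper Bounds on Influence

*Proof of Theorem 3.1.* Regard $A$ and $q$ as functions of the hidden state, and put $B(z)=A(z)^\top/\rho$. In case (i), products of these matrices are diagonal with entries in $[0,1]$, so we may take $\sigma_0=1$. If each $B(z)$ is $p$-sectorial, Lemma B.1(c) allows $\sigma_0=4p\tau$. This covers case (ii) with $p=1$, as well as the extension in Sec. 5. In every case $\sigma_0\le4\sigma$.

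Let $J_j=\partial h_{s+j}/\partial x_s$ and $M_j(z)=\mathbb E[J_jJ_j^\top\mid Z_{s+j}=z]$. By Eq. 2, $J_j=A(Z_{s+j})J_{j-1}$, and $J_{j-1}$ is determined by the chain up to time $s+j-1$. The Markov property therefore gives $M_j=\rho^2\mathcal TM_{j-1}$. Moreover,
$$\Lambda:=\Lambda_{s,k}=\Big\|\sum_{j=0}^kM_j\Big\|,\qquad\mathbb E\Big\|\frac{\partial y_{s+k}}{\partial x_s}\Big\|^2\le\rho^{2k}\,\|\mathcal T^kM_0\|\ \mathbb E\|q(x_1)\|^2.$$

Take $a=\lfloor\frac12\min\{k,(1-\rho)^{-1}\}\rfloor$, with $1/0=\infty$. Bernoulli's inequality gives $\rho^a\ge1/2$. Every $\mathcal T^jM_0=\rho^{-2j}M_j$ is positive semidefinite, so
$$\Big\|\sum_{j=0}^a\mathcal T^jM_0\Big\|\le4\Lambda,\qquad\Big\|\sum_{j=0}^{a-1}(j+1)\mathcal T^jM_0\Big\|\le4a\Lambda.$$
Apply the polynomial identity
$$(a+1)\mathcal T^k=\mathcal T^{k-a}\sum_{j=0}^a\mathcal T^j-\mathcal T^{k-a}(\mathcal I-\mathcal T)\sum_{j=0}^{a-1}(j+1)\mathcal T^j$$
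to $M_0$. It follows that
$$R_{s,k}\le4\rho^{2k}\Big(\frac1{a+1}+d_1(k-a)\Big).$$
Here $1/(a+1)\le2/k+2(1-\rho)$ and $k-a\ge k/2$. Proposition B.2 and the bound $d_1\le2$ now give Eq. 4. ∎

*Proof of Proposition 3.3.* (a) Let $\mathcal U=\rho^2\mathcal T$, so that $(\mathcal UI)(z)=A(z)A(z)^\top$. The hypothesis gives $M_0\preceq\Gamma^2(I-\mathcal UI)$. Hence
$$\sum_{j=0}^k\mathcal U^jM_0\preceq\Gamma^2(I-\mathcal U^{k+1}I)\preceq\Gamma^2I.$$

(b) Drop the index $n$ and put $\mu=\lambda^{-1}+\bar\Delta$. For $v\ge0$ we have $1-e^{-v}\ge v/(1+v)\ge ve^{-v}$. Thus
$$\Delta_t\le\mu(1-a_t),\qquad\lambda\Delta_ta_t\le1-a_t.$$
The first inequality gives $|h_t|\le\mu\bar b$ by induction. The derivative of softplus is at most softplus itself, so $\|\nabla\Delta_s\|\le\|W\|\Delta_s$. Substituting these bounds into
$$\nabla h_s=(b_s-\lambda a_sh_{s-1})\nabla\Delta_s+\Delta_s\nabla b_s$$
proves the first claim. Finally, Cauchy–Schwarz and $(1-a)^2\le1-a^2$ give
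$$\|u^\top g_s\|^2\le\Big(\sum_n\Gamma_n^2\Big)\sum_nu_n^2(1-a_{s,n}^2).\qquad∎$$

### B.4 Matching Lower Bounds

*Proof of Theorem 3.2.* It suffices to attain each of the three terms separately, up to absolute constants.

In every construction, a token consists of a one-hot code of $Z_t$ and a scalar value $v_t$. We prescribe $A(z)$ and unit vectors $g(z),q(z)$ for each hidden state. We extend them by a smooth partition of unity, so that they are constant near each code and do not depend on $v_t$. The layer writes $v_tg(Z_t)$. The only nonzero column of $g_s$ is then $g(Z_s)$, whatever the values are.

**Construction 1: one channel.** Take a one-state source, $N=1$, $A=\rho$ and $g=q=1$. Then
$$R_{s,k}=\rho^{2k}\Big/\sum_{j=0}^k\rho^{2j}\ \ge\ \rho^{2k}\max\Big\{1-\rho,\frac1{2k}\Big\}.$$
This gives the first term in both cases and the second term in case (i). Since $e^{-k}\le1/k$, it gives all three terms when $\tau<99$ and $C$ is large. From now on, assume $\tau\ge99$.

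**Construction 2: registers addressed by a clock.** Let $Z_t\in\mathbb Z/(k+1)\mathbb Z$ increase by one with probability $1-1/\tau$, and otherwise be resampled uniformly. Eq. 3 holds because $1-(1-1/\tau)^\tau>1/2$. Set
$$A(z)=\rho(I-e_ze_z^\top),\qquad g(z)=e_z,\qquad q(z)=e_{z+1}.$$
Proposition 3.3(a) gives $\Lambda_{s,k}\le1$. If no resampling occurs in the $k$ steps after time $s$, then $\partial y_{s+k}/\partial v_s=\rho^k$. Hence
$$R_{s,k}\ge\rho^{2k}(1-1/\tau)^k\ge\rho^{2k}e^{-2k/\tau}.$$
This completes case (i).

**Construction 3: rotations from projections.** Let $m=\lfloor\tau/33\rfloor\ge3$. Divide time into blocks whose lengths are independent and uniform on $\{m+1,\dots,4m\}$. The hidden state $(\ell,p)$ records the length of the current block and the position $p\in[\ell]$ within it. The stationary law is uniform, with
$$\pi(\ell,p)=\frac{2}{3m(5m+1)}\le\frac{2}{15m^2}.$$

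*Mixing.* Start from any state at time $0$, fix a target state $(\ell,p)$, and put $t=11m-p\ge7m$. Any $4m$ consecutive nonnegative times contain the end of a block. So the first block end at or after $t-7m$ occurs at a time $t-v$ with $3m+1\le v\le7m$. Conditionally on the past, the next two lengths sum to $v$ with probability
$$\frac{\min\{v-2m-1,\ 8m+1-v\}}{9m^2}\ge\frac1{9m}.$$
The following length equals $\ell$ with probability $1/(3m)$. The chain is thus in state $(\ell,p)$ at time $11m$ with probability at least $1/(27m^2)\ge\pi(\ell,p)/4$.

Let $\Pi$ be the matrix with all rows equal to $\pi$. We have shown that $P^{11m}=\frac14\Pi+\frac34Q$ for a stochastic matrix $Q$, which satisfies $\Pi Q=Q\Pi=\Pi$. Cubing gives $P^{33m}\ge\frac{37}{64}\Pi$, so Eq. 3 holds.

*One frequency.* Fix $\omega\in[0,2\pi)$ and a block length $\ell$. Write $\omega=2\pi a/\ell+\omega'$ with $a$ an integer and $0\le\omega'<2\pi/\ell$, and let $\zeta=e^{2\pi\mathrm i/\ell}$. The ray of angle $\omega$ meets the chord from $\zeta^a$ to $\zeta^{a+1}$ at a point
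$$r(\omega,\ell)\,e^{\mathrm i\omega}=(1-\alpha)\zeta^a+\alpha\zeta^{a+1},\qquad\alpha\in[0,1].$$
Its modulus is $r(\omega,\ell)=\cos(\pi/\ell)/\cos(\omega'-\pi/\ell)$. Since $\ell\ge4$, we have $\tan(\pi/\ell)\le4/\ell$, and so
$$\frac1{r(\omega,\ell)}=\cos\omega'+\sin\omega'\tan\frac\pi\ell\le\exp\Big(\frac4m\min\Big\{\omega,\frac{2\pi}m\Big\}\Big).\tag{14}$$
The unit vectors
$$\psi_p=\big(\sqrt{1-\alpha}\,\zeta^{-ap},\ \sqrt\alpha\,\zeta^{-(a+1)p}\big)\in\mathbb C^2$$
satisfy $\psi_p^*\psi_{p-1}=r(\omega,\ell)e^{\mathrm i\omega}$ and $\psi_\ell=\psi_0$. Apply to all of them one unitary map that sends $\psi_0$ to $(1,0)$, and call the results $\psi^\omega(\ell,p)$. Every block now starts from and returns to $(1,0)$. At every step of the chain, including block boundaries, we therefore have
$$\psi^\omega(Z_t)^*\psi^\omega(Z_{t-1})=r(\omega,\ell_t)\,e^{\mathrm i\omega},\tag{15}$$
where $\ell_t$ is the length recorded in $Z_t$.

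*Many frequencies.* For $1\le n\le k+1$, let
$$\Omega=\Big\{\frac{2\pi\nu}{k+1}:0\le\nu<n\Big\},\qquad\theta=\exp\Big(-\frac{8\pi}m\min\Big\{\frac nk,\frac1m\Big\}\Big).$$
By Eq. 14, $\theta\le r(\omega,\ell)$ for all $\omega\in\Omega$ and all block lengths. For $z=(\ell,p)$, define
$$A(z)=\rho\bigoplus_{\omega\in\Omega}\frac{\theta}{r(\omega,\ell)}\psi^\omega(z)\psi^\omega(z)^*,$$
$$g(z)=\frac1{\sqrt n}\bigoplus_{\omega\in\Omega}\psi^\omega(z),\qquad q(z)=\frac1{\sqrt n}\bigoplus_{\omega\in\Omega}e^{\mathrm i\omega k}\psi^\omega(z).$$
Identify $\mathbb C^{2n}$ with $\mathbb R^{4n}$, using the inner product $\operatorname{Re}u^*w$. Then $A(z)$ is real symmetric with eigenvalues in $[0,\rho]$. By Eqs. 2 and 15,
$$\frac{\partial h_{s+j}}{\partial v_s}=\frac{(\rho\theta)^j}{\sqrt n}\bigoplus_{\omega\in\Omega}e^{\mathrm i\omega j}\psi^\omega(Z_{s+j}).$$
In particular, $\partial y_{s+k}/\partial v_s=(\rho\theta)^k$. For a state $z$ and a unit vector $u=\bigoplus u_\omega$, discrete Fourier orthogonality gives
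$$\sum_{j=0}^k\frac1n\Big|\sum_{\omega\in\Omega}e^{\mathrm i\omega j}u_\omega^*\psi^\omega(z)\Big|^2=\frac{k+1}n\sum_{\omega\in\Omega}|u_\omega^*\psi^\omega(z)|^2\le\frac{k+1}n.$$
Hence $\Lambda_{s,k}\le(k+1)/n$ and
$$R_{s,k}\ge\rho^{2k}\theta^{2k}\frac n{k+1}.$$
The choice $n=k+1$ gives $R_{s,k}\ge\rho^{2k}e^{-16\pi k/m^2}$. The choice $n=\min\{m,k+1\}$ gives $R_{s,k}\ge\frac12e^{-16\pi}\rho^{2k}\min\{1,m/k\}$. Since $m\ge\tau/66$, these are the two remaining terms in case (ii). ∎

### B.5 Deep SSMs

*Proof of Theorem 4.1.* Put $a^\ell_{t,0}=0$, and define lower triangular matrices by
$$H_{\ell,n}(t,s)=\big(1-|a^\ell_{s,n}|\big)\prod_{j=s+1}^t|a^\ell_{j,n}|\qquad(s\le t).$$
In particular, $H_{\ell,0}=I$. Regard complex channels as copies of $\mathbb R^2$. Eqs. 2 and 5 give
$$\|\partial x_t^\ell/\partial x_s^{\ell-1}\|\le\sum_{n\ge0}\eta_{\ell,n}H_{\ell,n}(t,s).$$
By the chain rule, $\|\partial x^L_t/\partial x_s\|$ is at most $G$ times a convex combination of the entries $(H_{L,n_L}\cdots H_{1,n_1})(t,s)$. The weights do not depend on $(t,s)$. It therefore suffices to prove both bounds for one such product $H$, with $G=1$.

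**A random walk.** Mark each site $(\ell,j)\in[L]\times[T]$ independently with probability $1-|a^\ell_{j,n_\ell}|$. A walk starts at $(L,t)$. From a marked site $(\ell,j)$ it moves down to $(\ell-1,j)$, and from an unmarked site it moves back to $(\ell,j-1)$. It ends on reaching layer $0$, and is discarded on reaching position $0$.

A walk that enters layer $\ell$ at position $j$ leaves it at position $j'$ with probability $H_{\ell,n_\ell}(j,j')$. The layers are independent, so the walk ends at $(0,s)$ with probability $H(t,s)$.

**The tail bound.** To end at some $s\le t-k$, the walk must make $k$ backward moves before its $L$-th downward move. Each move inspects a new site, and is backward with conditional probability at most $\rho$. Using one uniform random variable per move, we can dominate the backward moves by independent coins of bias $\rho$. For these coins, the probability of exactly $j$ downward moves before the $k$-th backward move is
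$$\binom{k+j-1}j\rho^k(1-\rho)^j.$$
Summing over $j<L$ proves Eq. 6.

**The gap-free bound.** Fix the marks, and run the walks from all starting positions with these same marks. Let $E$ be the set of $t$ whose walk ends at $(0,t-k)$. Each such walk visits exactly $k+L$ sites of $[L]\times[T]$. Two walks that share a site coincide afterwards, so they have the same endpoint. The walks from distinct elements of $E$ have distinct endpoints and are therefore disjoint. Thus
$$|E|\,(k+L)\le LT.$$
Taking expectations proves Eq. 7.

**Sharpness.** Use scalar layers $x^\ell_j=a^\ell_jx^\ell_{j-1}+(1-a^\ell_j)x_j^{\ell-1}$ with position-dependent gates in $[0,\rho]$, as Eq. 1 permits. Then $G=1$ and the Jacobian equals $H$.

For Eq. 6, set $a^\ell_{t-k}=0$ in every layer and set all other gates to $\rho$. The walk reaches position $t-k$ with exactly the probability computed above, and then ends there.

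For Eq. 7, write $k=L(m-1)$. Set $a_j^\ell=0$ if $j\equiv-\ell\pmod m$, and $a^\ell_j=1$ otherwise. A walk from $t>k$ with $t\equiv-L-1\pmod m$ enters each layer $\ell$ at a position congruent to $-\ell-1$, and moves back exactly $m-1$ steps in that layer. It therefore ends at $t-k$. These starting positions have density $1/m=L/(k+L)$. ∎
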